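# A Short Proof of the Superlinear Convergence Theorem for an Approximate Quasi-Newton Bundle-Type Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the superlinear convergence theorem of Shen, Pang, and Li (2013) for nonsmooth convex minimization with inexact function values and subgradients. We assume that the gradient of the Moreau-Yosida regularization is BD-regular and semismooth at a minimizer, that the quasi-Newton matrices asymptotically approach its generalized Jacobians at the iterates, and that unit steps are eventually taken. Every infinite sequence of iterates then converges Q-superlinearly to that minimizer. A global error bound, obtained from one integral, replaces the analysis of level sets and accumulation points. The remaining hypotheses of the original theorem, including uniform positive definiteness of the matrices, are not needed.

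## 1. Introduction

Let $f:R^n\to R$ be a convex function, not necessarily differentiable, and consider the problem

$$\min_{x\in R^n} f(x). \tag{1}$$

Fukushima and Qi [1] obtain a superlinear rate for (1) by applying a Newton-type method to a regularization of $f$, under semismoothness and regularity assumptions. Mifflin et al. [2] and Chen and Fukushima [3] combine this regularization with cutting planes and quasi-Newton matrices. Shen et al. [4] adapt the method of [2] to inexact values and subgradients of $f$. Their main result, [4, Theorem 4], is the subject of this paper.

For a fixed $\lambda>0$, the Moreau-Yosida regularization of $f$ is

$$F(x)=\min_{z\in R^n}\left\{f(z)+(2\lambda)^{-1}\|z-x\|^2\right\}. \tag{2}$$

Denote the minimizer in (2) by $p(x)$. We use the following textbook facts [5]. The function $F$ is convex and differentiable, its gradient is

$$G(x)=\lambda^{-1}(x-p(x))\in\partial f(p(x)), \tag{3}$$

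and the zeros of $G$ are exactly the solutions of (1). Monotonicity of $\partial f$ gives $\langle G(y)-G(x),p(y)-p(x)\rangle\ge0$, that is,

$$\lambda\|G(y)-G(x)\|^2\le\langle G(y)-G(x),y-x\rangle. \tag{4}$$

Thus $G$ is $\lambda^{-1}$-Lipschitz. By Rademacher's theorem it is differentiable almost everywhere, so

$$\partial_BG(x)=\left\{\lim_{j\to\infty}\nabla G(y^j)\ \middle|\ y^j\to x,\ G\text{ is differentiable at }y^j\right\} \tag{5}$$

is a nonempty set of matrices of norm at most $\lambda^{-1}$. The map $G$ is *BD-regular* at $\bar x$ if $\partial_BG(\bar x)$ contains no singular matrix. It is *semismooth* at $\bar x$ if it is directionally differentiable there and

$$\sup_{V\in\partial_BG(x)}\|G(x)-G(\bar x)-V(x-\bar x)\|=o(\|x-\bar x\|)\quad\text{as }x\to\bar x; \tag{6}$$

see [6, 7] for the equivalent forms of this definition.

The method of [4] accesses $f$ through an oracle which, given $x$ and $\varepsilon\ge0$, returns $\widetilde f$ and $g^a(x,\varepsilon)$ with

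$$f(x)-\varepsilon\le\widetilde f\le f(x),\qquad \widetilde f+\langle g^a(x,\varepsilon),z-x\rangle\le f(z)\quad\forall z\in R^n. \tag{7}$$

It generates iterates $x^k$, stepsizes $t^k$, positive definite matrices $B_k$, and bounds $a_k$ on the error in $F(x^k)$. Theorem 4 of [4] assumes that $f$ is bounded below, that for some $\beta>0$

$$\langle B_kd,d\rangle\ge\beta\|d\|^2\quad\forall d\in R^n,\ \forall k, \tag{8}$$

that $G$ is BD-regular and semismooth at a solution $\bar x$, and that

(i) $a_k=o(\|G(x^k)\|^2)$;

(ii) $\operatorname{dist}(B_k,\partial_BG(x^k))\to0$;

(iii) $t^k=1$ for all large $k$.

It concludes that $x^k\to\bar x$ Q-superlinearly. We prove this conclusion using only BD-regularity, semismoothness, (ii), and (iii).

Most of the work in [4] goes into showing that $x^k\to\bar x$. The iterates are confined to a level set, and the values $F(x^k)$ are shown to converge, both by arguments from [2]. Accumulation points are shown to be optimal by a case analysis of the stepsizes along subsequences. Uniqueness of the solution is taken from Qi and Womersley [8], and convergence of the whole sequence from [1]. For exact damped Newton methods without convexity, Khanh et al. [9] also proceed through accumulation points, using tilt stability and Ostrowski's criterion.

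Two observations replace all of these steps. First, (ii) bounds $B_k$ from *above*, wherever the iterates lie. With (iii), summing the line search inequalities then gives $G(x^k)\to0$ directly. Second, integrating (4) in its differential form along rays from $\bar x$ shows that a point of $R^n$ with a small gradient must be close to $\bar x$. No property of the rejected trial steps is needed, and no result of [1, 2, 4, 8] is invoked.

The simplification lies in this route, while the individual estimates are of known types. Property (P1) below is the inexact-oracle inequality of Devolder et al. [10] for the Moreau-Yosida regularization, and (P2) is the gradient estimate used in [1, 2, 4]. The first part of Lemma 1 goes back to Qi [11]. Its second part is a quantitative form of the uniqueness result in [8]; for related regularity results and uses of error bounds, see Drusvyatskiy and Lewis [12] and Lee and Wright [13]. The final step is the semismooth Newton estimate of Qi and Sun [6], as in [4].

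Throughout, $\|\cdot\|$ is the Euclidean norm or the associated operator norm. Section 2 derives two properties of the bundle approximations, and Section 3 recalls the algorithm. Section 4 proves the theorem and closes with remarks on the hypotheses.

## 2. The Approximation of $F$ and $G$

At a point $x$, the bundle procedure maintains a model $f_a$. This is the maximum of finitely many affine functions, each of which is a cut as in (7) or a convex combination of such cuts. Hence $f_a\le f$. Put

$$F_a(x)=\min_{z\in R^n}\left\{f_a(z)+(2\lambda)^{-1}\|z-x\|^2\right\}, \tag{9}$$

and let $p^a(x)$ be the minimizer. With $\widetilde f$ the value returned by the oracle at $p^a(x)$ for the current tolerance $\varepsilon$, put

$$\begin{aligned}
F^a(x)&=\widetilde f+\varepsilon+(2\lambda)^{-1}\|p^a(x)-x\|^2,\\
G^a(x)&=\lambda^{-1}(x-p^a(x)),\qquad a(x)=F^a(x)-F_a(x).
\end{aligned} \tag{10}$$

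Whatever the current model, the following properties hold for all $h\in R^n$.

**(P1)** $F_a(x)\le F(x)$, and $F(x+h)\le F^a(x)+\langle G^a(x),h\rangle+(2\lambda)^{-1}\|h\|^2$. In particular, $F(x)\le F^a(x)$.

The first inequality follows from $f_a\le f$. For the second, take $z=p^a(x)$ in the definition of $F(x+h)$, expand the square, and use $f(p^a(x))\le\widetilde f+\varepsilon$.

**(P2)** $\|G(x)-G^a(x)\|^2\le 2a(x)/\lambda$.

By convexity, $F(x+h)\ge F_a(x)+\langle G(x),h\rangle$. Comparison with (P1) gives $\langle G(x)-G^a(x),h\rangle-(2\lambda)^{-1}\|h\|^2\le a(x)$. Now take $h=\lambda(G(x)-G^a(x))$.

Fix $L>0$ and $\gamma\in(0,1)$. An *evaluation at $x$ with accuracy $m$* repeatedly adds the cut at $p^a(x)$ to the model, multiplies $\varepsilon$ by $\gamma$, and recomputes (9) and (10), until

$$a(x)\le m\min\left\{\|G^a(x)\|^2,L\right\}. \tag{11}$$

The rules for deleting and aggregating cuts play no role in the proofs.

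## 3. The Approximate Quasi-Newton Bundle-Type Algorithm

Choose $\delta,\upsilon\in(0,1)$, a symmetric positive definite matrix $N$, and positive numbers $m_k$ with $\sum_k m_k<\infty$. Write $g^k=G^a(x^k)$ and $a_k=a(x^k)$. In this notation the algorithm of [4] reads as follows.

*Step 1 (start).* Choose $x^1$ and a symmetric positive definite $B_1$. Evaluate at $x^1$ with accuracy $m_1$, and set $k=1$.

*Step 2 (direction).* Stop if $g^k=0$. Otherwise set $d^k=-B_k^{-1}g^k$.

*Step 3 (stepsize).* Let $t^k$ be the first $t$ among $1,\upsilon,\upsilon^2,\dots$ for which the evaluation at $x^k+td^k$ with accuracy $m_{k+1}$ gives

$$F_a(x^k+td^k)\le F^a(x^k)+\delta t\langle g^k,d^k\rangle. \tag{12}$$

*Step 4 (new iterate).* Set $x^{k+1}=x^k+t^kd^k$, and retain the data evaluated there.

*Step 5 (matrix).* If $\langle x^{k+1}-x^k,g^{k+1}-g^k\rangle\le0$, set $B_{k+1}=N$. Otherwise choose any symmetric positive definite $B_{k+1}$ with $B_{k+1}(x^{k+1}-x^k)=g^{k+1}-g^k$. Increase $k$ by one and return to Step 2.

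## 4. Convergence Analysis

As in [4], all statements about the iterates concern an infinite sequence $\{x^k\}$ generated by the algorithm. By (11) and (P2),

$$a_k\le Lm_k,\qquad \|g^k-G(x^k)\|\le\eta_k\|g^k\|,\qquad\text{where }\eta_k=\sqrt{2m_k/\lambda}\to0. \tag{13}$$

We begin with the error bound, which does not involve the algorithm.

**Lemma 1.** *Let $\bar x$ solve (1), and let $G$ be BD-regular at $\bar x$. Then there are $c,r>0$ such that*

$$\|Vh\|\ge c\|h\|\quad\text{whenever }\|x-\bar x\|<r,\ V\in\partial_BG(x),\ h\in R^n, \tag{14}$$

$$\|G(x)\|\ge\lambda c^2\min\{\|x-\bar x\|,r\}\quad\text{for all }x\in R^n. \tag{15}$$

*Proof.* Consider (14) first for the Jacobians $V=\nabla G(x)$. If it failed for all $c,r$, there would be points $y^j\to\bar x$ and unit vectors $h^j$ with $\nabla G(y^j)h^j\to0$. The bounded sequence $\nabla G(y^j)$ would then have a singular cluster point, which lies in $\partial_BG(\bar x)$, a contradiction. Since the ball is open, the inequality passes from Jacobians to their limits (5).

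By Fubini's theorem in polar coordinates, for almost every unit vector $h$ the map $G$ is differentiable at $\bar x+\sigma h$ for almost every $\sigma>0$. At any point of differentiability, (4) gives $\langle\nabla G\,h,h\rangle\ge\lambda\|\nabla G\,h\|^2$. Since $G$ is Lipschitz and $G(\bar x)=0$, for such $h$ and every $\rho>0$ we obtain

$$\begin{aligned}
\|G(\bar x+\rho h)\|&\ge\langle G(\bar x+\rho h),h\rangle=\int_0^\rho\langle\nabla G(\bar x+\sigma h)h,h\rangle\,d\sigma\\
&\ge\lambda\int_0^\rho\|\nabla G(\bar x+\sigma h)h\|^2\,d\sigma\ge\lambda c^2\min\{\rho,r\}.
\end{aligned} \tag{16}$$

This is (15) on a dense set, and continuity of $G$ gives it everywhere. $\square$

**Theorem 2.** *If $f$ is bounded below, $M=\sup_k\|B_k\|<\infty$, and $\tau=\inf_kt^k>0$, then $G(x^k)\to0$. In particular, every accumulation point of $\{x^k\}$ solves (1).*

*Proof.* We have $\langle g^k,d^k\rangle=-\langle g^k,B_k^{-1}g^k\rangle\le-\|g^k\|^2/M$. Hence (12) and (13) give

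$$F^a(x^{k+1})=F_a(x^{k+1})+a_{k+1}\le F^a(x^k)-\frac{\delta\tau}{M}\|g^k\|^2+Lm_{k+1}. \tag{17}$$

Since $F^a\ge F\ge\inf f$ and $\sum_km_k<\infty$, summation yields $\sum_k\|g^k\|^2<\infty$. By (13), $G(x^k)\to0$. $\square$

**Theorem 3.** *Let $G$ be BD-regular at a solution $\bar x$ of (1). If $\sup_k\|B_k\|<\infty$ and $\inf_kt^k>0$, then $\bar x$ is the only solution and $x^k\to\bar x$.*

*Proof.* By (15), $\bar x$ is the only zero of $G$. Since $f\ge f(\bar x)$, Theorem 2 gives $G(x^k)\to0$, and (15) then gives $x^k\to\bar x$. $\square$

We can now prove the main theorem.

**Theorem 4.** *Let $G$ be BD-regular and semismooth at a solution $\bar x$ of (1). Suppose that $\operatorname{dist}(B_k,\partial_BG(x^k))\to0$ and that $t^k=1$ for all large $k$. Then $\bar x$ is the only solution, and $x^k\to\bar x$ Q-superlinearly.*

*Proof.* Choose $V_k\in\partial_BG(x^k)$ with $\|B_k-V_k\|\to0$. Since $\|V_k\|\le\lambda^{-1}$, the matrices $B_k$ are bounded. The stepsizes are positive and eventually equal to one, so $\inf_kt^k>0$. Theorem 3 gives uniqueness and $e^k:=x^k-\bar x\to0$.

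Let $k$ be large. Then $\eta_k\le1/2$, so (13) gives

$$0<\|g^k\|\le2\|G(x^k)\|\le2\lambda^{-1}\|e^k\|. \tag{18}$$

Moreover, $\|B_kh\|\ge(c/2)\|h\|$ for all $h$ by (14), and $B_ke^{k+1}=B_ke^k-g^k$ because $t^k=1$. Therefore

$$\frac c2\|e^{k+1}\|\le\|(B_k-V_k)e^k\|+\|V_ke^k-G(x^k)\|+\|G(x^k)-g^k\|. \tag{19}$$

Each term on the right is $o(\|e^k\|)$: the first by the choice of $V_k$, the second by (6), and the third by (13) and (18). Thus $\|e^{k+1}\|/\|e^k\|\to0$. $\square$

Every hypothesis of Theorem 4 is among those of [4, Theorem 4], so that theorem is proved in full. The remaining remarks concern the hypotheses and are not part of the proof.

Condition (i) is automatic, since (11) and (13) give $a_k\le4m_k\|G(x^k)\|^2$ for large $k$.

Condition (8) serves to control the stepsizes when (iii) is not assumed. It gives $\|d^k\|^2\le-\langle g^k,d^k\rangle/\beta$, so (P1) shows that (12) holds whenever $0<t\le2\lambda\beta(1-\delta)$. Consequently

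$$t^k\ge\min\{1,\,2\upsilon\lambda\beta(1-\delta)\}\quad\text{for all }k. \tag{20}$$

Theorems 2 and 3 above therefore contain Theorems 2 and 3 of [4], provided that $\{B_k\}$ is bounded. This boundedness is used in [4] just before its equation (41), but it is not among the hypotheses stated there. Under (ii) it holds automatically. In general it cannot be omitted, as the following example shows.

**Example 5.** Let $f(x)=\|x\|^2$ on $R^2$, $\lambda=1/2$, $\delta\le1/2$, and $m_k<1/4$. Then $F(x)=\|x\|^2/2$ and $G(x)=x$, so $G$ is BD-regular. Let the oracle return exact data, start each evaluation at $x\ne0$ from the single cut at $x$, and keep all cuts during that evaluation. The successive points $p^a(x)$ are $0,x/2,x/2,\dots$. The first fails (11), and from the third onward $a(x)=\varepsilon\to0$. So each evaluation ends with $G^a(x)=x$.

We construct iterates with

$$B_k=P_k+\theta_k^{-1}(I-P_k),\qquad 0<\theta_k<1, \tag{21}$$

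where $P_k$ is an orthogonal projection of rank one. These matrices satisfy (8) with $\beta=1$. Write $u^k=P_kx^k$ and $w^k=x^k-u^k$. We maintain $u^k\ne0$ and $\|w^k\|>1$, starting from $x^1=(1,2)$ with $P_1$ the projection onto the first axis.

The direction is $d^k=-u^k-\theta_kw^k$. Since $\|d^k\|^2\le-\langle x^k,d^k\rangle$, we have $F(x^k+d^k)\le F(x^k)+\frac12\langle x^k,d^k\rangle$. By (P1) the unit step is accepted, and $x^{k+1}=(1-\theta_k)w^k$.

Let $P_{k+1}$ project onto the line spanned by $d^k$. Then $B_{k+1}d^k=d^k=g^{k+1}-g^k$ for any $\theta_{k+1}$, as Step 5 requires. Also $\langle x^{k+1},d^k\rangle=-\theta_k(1-\theta_k)\|w^k\|^2\ne0$, so $u^{k+1}\ne0$. As $\theta_k\to0$, we have $P_{k+1}\to P_k$ and $w^{k+1}\to w^k$. A sufficiently small $\theta_k$ therefore keeps $\|w^{k+1}\|>1$.

The resulting sequence satisfies $1<\|x^k\|\le\|x^1\|$ for all $k$. It has accumulation points, and none of them is the solution $0$.
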